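# MODERATE DEVIATIONS WITH MINIMUM VARIANCE FOR SAFEGUARDED POPULATION MONTE CARLO

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $D$-kernel Population Monte Carlo algorithm of Douc, Guillin, Marin and Robert adapts a mixture of proposal kernels in order to reduce the variance of an importance sampling estimate. We show that the moderate deviation principle stated for it, for bounded functions under exponential moments, holds at the scales $b_N=o(N^{1/4})$ and can fail at every other scale. We then add a floor on the mixture weights, a damping of extreme particles, and a rank-dependent cap in the final estimator. Suppose that the kernels are almost everywhere positive and that the initial importance sampler has finite second moments. The modified estimator then satisfies a moderate deviation principle whose variance is the minimum over all mixtures. The population size $N$ and the number of iterations $T$ may tend to infinity at arbitrary relative speeds, and one estimator serves all scales below any prescribed bound $o(\sqrt{NT})$. Some such bound is necessary for estimators that use only weights and function values. All results are asymptotic, for a fixed model.

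**Mathematics Subject Classification.** 60F10, 60F05, 62L12, 65C05.

*Keywords and phrases.* Adaptivity, importance sampling, mixtures, moderate deviations, population Monte Carlo, robust estimation, variance reduction.

## 1. INTRODUCTION

Consider the computation of
$$\pi(h)=\int_\Omega h(x)\pi(x)\,\mu(dx),$$
where the density $\pi$ is known up to a constant. With draws $x_i$ from a density $g$ and weights $\omega_i\propto\pi(x_i)/g(x_i)$, the estimator $\sum\omega_ih(x_i)/\sum\omega_i$ has asymptotic variance $\pi[(h-\pi(h))^2\pi/g]$, so the choice of $g$ is decisive. Population Monte Carlo (PMC) [2] learns the proposal from successive populations of $N$ particles. Douc *et al.* [10] take it to be a mixture of $D$ kernels, and give an update of the mixture weights that lowers the asymptotic variance at each of $T$ iterations. The minimum is reached by letting first $N$, and then $T$, tend to infinity.

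A smaller variance should also make large errors exponentially rarer. This is the purpose of Theorem 5.1 of [10], a moderate deviation principle (MDP) for errors of size $b_N/\sqrt N$. It is stated for fixed $T$, for bounded functions and for all $1\ll b_N\ll\sqrt N$. It assumes an exponential moment for the importance weights of every kernel, uniformly in the starting point, which excludes Gaussian random walks on $\mathbb R^k$.

We first determine the range in which that statement is correct. It holds for $b_N=o(N^{1/4})$, and the exponential moment is then needed only for one kernel and for the initial density. For any other sequence it can fail, because the update involves squared weights: one particle of weight about $\sqrt N$ can send the whole next population to the worst kernel.

Our main result removes this barrier and the exponential moments, and reaches the minimum variance. It concerns a safeguarded version of the same algorithm, with almost everywhere positive kernels and $\pi[(1+h^2)\pi/g_0]<\infty$, where $g_0$ is the initial density. As $N,T\to\infty$, at any relative speeds, an estimator built on $n=NT$ particles satisfies
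$$\frac1{b^2}\log\mathbb P\Big(|\hat\pi_n(h)-\pi(h)|>\frac{rb}{\sqrt n}\Big)\longrightarrow-\frac{r^2}{2\sigma_*^2},\qquad r>0 .$$
Here $\sigma_*^2$ is the smallest variance among mixtures of the kernels and $g_0$. The estimator is tuned to an arbitrary envelope $B=o(\sqrt n)$, and the limit then holds for every $b\to\infty$ with $b\le B$. The function $h$ may be unbounded.

Among later works on adaptation, Delyon and Portier [6] obtain a central limit theorem with the oracle variance for parametric proposals, under a uniform moment of order greater than two. He and Owen [14] optimize mixture weights by convex programming, and [4, 5] give convergence rates for multiplicative updates. These papers do not treat moderate deviations. MDPs are known for particle filters [11] and for non-adaptive importance sampling [22], under tail conditions stronger than finite variance. For plain averages such conditions are necessary [18], and the effect of a single large summand is classical [21].

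The safeguards also have a history. Defensive mixtures go back to Hesterberg [15]. Truncated weights were studied by Ionides [16] and used within PMC by Koblents and Míguez [17]. Pareto smoothing [23] modifies the largest weights according to their rank. Defining a mean through a truncated estimating equation is the idea of Catoni [3]. The estimators of [3, 19] have sharp sub-Gaussian constants at one chosen confidence level. Minsker [20] covers a range of levels under more than two moments, and [8] studies when many levels can be served at once. The guarantees in [3, 8, 19] are non-asymptotic, whereas ours are not. To our knowledge, it is new that a rank-dependent cap gives the exact constant at all scales below an envelope, for adaptively sampled data with only two moments.

Section 2 describes the two algorithms, Section 3 shows that the variance reduction withstands perturbations, and Section 4 introduces the estimator. The deviation results are stated in Section 5. Section 6 gives the counterexample, and Section 7 contains the remaining proofs.

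## 2. POPULATION MONTE CARLO

### 2.1. The $D$-kernel algorithm

We can evaluate $\tilde\pi=Z\pi$, where $Z>0$ is fixed and possibly unknown. We are given transition densities $q_1,\dots,q_D$ and an initial density $g_0$, which we also regard as the kernel $q_0(x,x')=g_0(x')$. Let $\mathcal S$ be the simplex of weights $\alpha=(\alpha_0,\dots,\alpha_D)$, and put $q_\alpha=\sum_d\alpha_dq_d$. For a function $\psi$, set
$$\nu_\psi(dx,dx')=\pi(x')\,(\psi(x')-\pi(\psi))^2\,\pi(dx)\pi(dx'),\qquad \sigma^2(\alpha,\psi)=\nu_\psi(1/q_\alpha).$$
Call $\psi$ *admissible* if it is not $\pi$-a.e. constant and $\pi[(1+\psi^2)\pi/g_0]<\infty$. We assume throughout that
$$q_d>0\quad \pi\otimes\pi\text{-a.e., for }0\le d\le D,\tag{A1}$$
$$h\text{ is admissible.}\tag{A2}$$
Write $V(\alpha)=\sigma^2(\alpha,h)$ and $\sigma_*^2=\inf_{\mathcal S}V$, which is positive and finite. When $V(\alpha)<\infty$, the ideal update of [10] is
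$$F(\alpha)_d=\nu_h(\alpha_dq_d/q_\alpha^2)\big/V(\alpha).$$
Put $\alpha^0=(1,0,\dots,0)$ and $\alpha^1=(0,1/D,\dots,1/D)$. If $V(\alpha^1)<\infty$, put $\alpha^{t+1}=F(\alpha^t)$ for $t\ge1$. These vectors have the same support as $\alpha^1$.

---

**Original algorithm** [10]

At time 0, draw $x_{1,0},\dots,x_{N,0}$ independently from $g_0$, with weights $\omega_{i,0}=\tilde\pi(x_{i,0})/g_0(x_{i,0})$. Resample them as in b), and set $\alpha^{1,N}=\alpha^1$.

At time $1\le t\le T$:

a) Independently for each $i$, draw a label $d_{i,t}$ from $\alpha^{t,N}$ and then $x_{i,t}\sim q_{d_{i,t}}(\tilde x_{i,t-1},\cdot)$. Set $\omega_{i,t}=\tilde\pi(x_{i,t})/q_{\alpha^{t,N}}(\tilde x_{i,t-1},x_{i,t})$.

b) Draw $\tilde x_{1,t},\dots,\tilde x_{N,t}$ independently among the $x_{i,t}$, with probabilities proportional to $\omega_{i,t}$.

c) Set $\alpha^{t+1,N}=\hat F_t$, where
$$\hat F_{t,d}=\frac{\sum_i\omega_{i,t}^2(h(x_{i,t})-\hat h_t)^2\,\mathbb 1\{d_{i,t}=d\}}{\sum_i\omega_{i,t}^2(h(x_{i,t})-\hat h_t)^2},\qquad \hat h_t=\frac{\sum_i\omega_{i,t}h(x_{i,t})}{\sum_i\omega_{i,t}}.\tag{1}$$

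---

If all weights vanish we resample uniformly, and if (1) is undefined we take $\hat F_t=\alpha^{t,N}$.

### 2.2. A safeguarded algorithm

Let $\kappa=D+1$ and $0<\delta<1/\kappa$. Define
$$K=\delta^{-3},\qquad U=(1+|h|)\,\tilde\pi/g_0,\qquad \chi=\min(1,K/U),\qquad \Pi(\alpha)=(1-\kappa\delta)\alpha+\delta\mathbf 1 .$$
The map $\Pi$ takes values in $\mathcal S_\delta=\{\alpha\in\mathcal S:\min_d\alpha_d\ge\delta\}$.

---

**Safeguarded algorithm**

Run the original algorithm with two changes.

- In every resampling step and in (1), use the damped weights $\omega^\circ_{i,t}=\omega_{i,t}\,\chi(x_{i,t})$.
- Set $\alpha^{1,N}=\Pi(\alpha^1)$ and $\alpha^{t+1,N}=\Pi(\hat F_t)$.

---

The undamped weights are kept for the final estimator. Below, $c$ and $C$ denote positive constants that depend only on the model and on the functions being integrated.

## 3. STABILITY OF THE VARIANCE REDUCTION

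Damping replaces $\nu_h$ by $\nu^\delta=\chi(x')^2\nu_h$. Let $V_\delta$ and $F_\delta$ be defined from $\nu^\delta$ as $V$ and $F$ are from $\nu_h$. For $\alpha\in\mathcal S_\delta$, write
$$F_\delta(\alpha)_d=\alpha_d\,r_d(\alpha),\qquad r_d(\alpha)=\nu^\delta(q_d/q_\alpha^2)\big/V_\delta(\alpha).$$
The measure $\nu^\delta$ increases as $\delta$ decreases, so $c\le V_\delta\le C/\delta$ on $\mathcal S_\delta$. We need a quantitative form of the monotonicity proved in [10, Prop. 3.1].

**Proposition 3.1.** *Under (A1–A2), there is $c>0$, independent of $\delta$, such that for all $\alpha\in\mathcal S_\delta$,*
$$V_\delta(F_\delta(\alpha))\le V_\delta(\alpha)-c\,\|F_\delta(\alpha)-\alpha\|_1^2 .$$

*Proof.* Put $\beta=F_\delta(\alpha)$ and $p=\sum_d\alpha_dq_d/r_d$. Then
$$p\,q_\beta-q_\alpha^2=\frac12\sum_{d,e}\alpha_d\alpha_e\Big(\frac{r_d}{r_e}+\frac{r_e}{r_d}-2\Big)q_dq_e ,$$
and every term is nonnegative. Divide by $q_\alpha^2q_\beta$ and integrate against $\nu^\delta$. Since $\nu^\delta(p/q_\alpha^2)=V_\delta(\alpha)$, the left side becomes $V_\delta(\alpha)-V_\delta(\beta)$. By (A1),
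$$\nu^\delta\Big(\frac{q_dq_e}{q_\alpha^2q_\beta}\Big)\ge\nu^\delta\Big(\frac{q_dq_e}{\max_lq_l^3}\Big)\ge c .$$
Hence
$$V_\delta(\alpha)-V_\delta(\beta)\ge c\Big(\sum_d\frac{\alpha_d}{r_d}-1\Big)=c\sum_d\frac{(\alpha_d-\beta_d)^2}{\beta_d}\ge c\,\|\alpha-\beta\|_1^2.\qquad\square$$

The next result, proved in Section 7.2, says that the perturbed iteration recovers from any starting point and then stays near the minimum of the *undamped* variance.

**Proposition 3.2.** *Assume (A1–A2) and let $\epsilon>0$. For all small enough $\delta$ the following holds. Let $s\ge\delta^{-2}$, let $\beta^0\in\mathcal S_\delta$, and for $0\le j<s$ let*
$$\beta^{j+1}=\Pi(\hat F^j),\qquad \hat F^j\in\mathcal S,\qquad \|\hat F^j-F_\delta(\beta^j)\|_\infty\le\delta/2 .$$
*Then $V(\beta^s)\le\sigma_*^2+\epsilon$.*

## 4. A CAPPED ESTIMATOR

For $y\in\mathbb R^n$, let $y^+_{(1)}\ge\dots\ge y^+_{(n)}$ be the ordered positive parts of its entries, and let $y^-_{(j)}$ be the ordered negative parts. Define
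$$S_n(y)=\sum_{j=1}^n\big(y^+_{(j)}\wedge c_j\big)-\sum_{j=1}^n\big(y^-_{(j)}\wedge c_j\big),\qquad c_j=K\vee\sqrt{n/j}.$$
This function is continuous and nondecreasing in each coordinate. If $y^\pm_{(j)}>c_j$, then $j$ entries exceed $c_j$ in absolute value. Therefore
$$\sum_iy_i^2\,\mathbb 1\{|y_i|>K\}\le n\quad\Longrightarrow\quad S_n(y)=\sum_iy_i.\tag{2}$$

Given $n$ particles with undamped weights $\omega_i$, the *capped estimator* of $\pi(\psi)$ is the smallest root $\theta\in[\min_i\psi(x_i),\max_i\psi(x_i)]$ of
$$S_n\big((\omega_i(\psi(x_i)-\theta))_{1\le i\le n}\big)=0.\tag{3}$$
The left side is continuous and nonincreasing in $\theta$, so a root exists and can be found by bisection. When no cap is active, (3) is the equation of the usual self-normalized estimator.

All quantities now depend on an index tending to infinity, which we omit. Given a scale $b\ge1$, an event $A$ is *negligible* if $b^{-2}\log\mathbb P(A)\to-\infty$. A random variable $X$ is *negligible* if $\{|X|>\epsilon\}$ is negligible for every $\epsilon>0$. For $b=1$ this is convergence in probability.

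For a sequence $Y_1,\dots,Y_n$ adapted to a filtration, write $\mathbb E_{i-1}$ for conditional expectation given the past, and put
$$\phi(y)=(-K)\vee(y\wedge K),\qquad \xi_i=\phi(Y_i)-\mathbb E_{i-1}\phi(Y_i).\tag{4}$$

**Proposition 4.1.** *Let the $Y_i$ be integrable and let $Kb=o(\sqrt n)$. If $n^{-1}\sum_i\mathbb E_{i-1}[Y_i^2\,\mathbb 1\{|Y_i|>K\}]$ is negligible, then so is*
$$\frac1{b\sqrt n}\Big(S_n(Y)-\sum_i\xi_i-\sum_i\mathbb E_{i-1}Y_i\Big).$$

Thus the capped sum behaves like a bounded martingale, without the bias that truncation at level $K$ would cause. The proof is in Section 7.3.

## 5. MODERATE DEVIATIONS

Let $b\to\infty$. We say that $X$ satisfies the *MDP with covariance $\Sigma$* if, for every Borel set $\Gamma$ and with $I(x)=\langle x,\Sigma^{-1}x\rangle/2$,
$$-\inf_{\mathrm{int}\,\Gamma}I\le\liminf b^{-2}\log\mathbb P(X\in\Gamma)\le\limsup b^{-2}\log\mathbb P(X\in\Gamma)\le-\inf_{\bar\Gamma}I .$$

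### 5.1. The safeguarded algorithm

Let $\hat\pi_n(h)$ be the capped estimator built on the $n=NT$ particles of times $1,\dots,T$. Our main result is the following.

**Theorem 5.1.** *Assume (A1–A2). Run the safeguarded algorithm with $\delta\to0$, $N\delta^{21}\to\infty$ and $T\delta^3\to\infty$. Then, for every $b\to\infty$ with $b=o(\delta^{12}\sqrt n)$,*
$$\frac{\sqrt n}{b}\big(\hat\pi_n(h)-\pi(h)\big)$$
*satisfies the MDP with variance $\sigma_*^2$. Moreover $\sqrt n(\hat\pi_n(h)-\pi(h))$ converges in law to $\mathcal N(0,\sigma_*^2)$.*

Neither the algorithm nor the estimator depends on $b$. The powers of $\delta$ are not optimized, since $\delta$ may decrease as slowly as we wish. Given any $N,T\to\infty$ and any $B=o(\sqrt n)$, the choice
$$\delta=\max\big\{(B/\sqrt n)^{1/13},\ \min(N,T)^{-1/22}\big\}$$
meets the hypotheses and covers all $b\le B$. Since $\mathcal S$ contains the mixtures of $q_1,\dots,q_D$, the variance $\sigma_*^2$ is at most the minimum considered in [10].

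For fixed $T$ we recover the rate function of [10], with second moments in place of exponential moments and boundedness.

**Theorem 5.2.** *Assume (A1–A2) and $V(\alpha^1)<\infty$. Fix $T$ and admissible functions $\psi_0,\dots,\psi_T$ with $\sigma^2(\alpha^t,\psi_t)<\infty$. Run the safeguarded algorithm with $\delta\to0$, and let $\hat\pi_{t,N}(\psi_t)$ be the capped estimator built on the $N$ particles of time $t$. If $b\to\infty$ and $b=o(\delta^{12}\sqrt N)$, then*
$$\frac{\sqrt N}{b}\big(\hat\pi_{t,N}(\psi_t)-\pi(\psi_t)\big)_{0\le t\le T}$$
*satisfies the MDP with covariance $\Sigma_T=\mathrm{diag}(\sigma^2(\alpha^t,\psi_t))_{0\le t\le T}$.*

### 5.2. The original algorithm

For $1\le\gamma\le2$, consider the condition that, for some $\lambda>0$ and some $\bar d\ge1$,
$$\sup_x\int\exp\Big\{\lambda\Big(\frac{\pi(x')}{q_d(x,x')}\Big)^{\gamma}\Big\}\pi(dx')<\infty\quad\text{for }d\in\{0,\bar d\}.\tag{A3}$$
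The hypothesis of [10] is this bound with $\gamma=1$ for all $d\ge1$. No condition on $g_0$ is stated there, although time 0 requires one. Put
$$M^t=\frac{\sqrt N}{b}\Big(\frac{\sum_i\omega_{i,t}\psi_t(x_{i,t})}{\sum_i\omega_{i,t}}-\pi(\psi_t)\Big).$$

**Theorem 5.3.** *Consider the original algorithm with $T$ fixed, and let $b\to\infty$ with $b=o(\sqrt N)$.*

(i) *Assume (A1) and (A3). Let $h,\psi_0,\dots,\psi_T$ be bounded and not $\pi$-a.e. constant. If $b=o(N^{\gamma/4})$, then $(M^0,\dots,M^T)$ satisfies the MDP with covariance $\Sigma_T$.*

(ii) *Let $1\le\gamma<2$ and $L>1$. There is a model with $D=2$ and $\psi_t=h$ bounded, satisfying (A1) and the bound in (A3) for every $d$, in which the conclusion of* (i) *fails for $T=2$ whenever $\limsup b/N^{\gamma/4}>0$. If $b/N^{\gamma/4}\to\infty$, then for all $r>0$,*
$$b^{-2}\log\mathbb P(|M^2|>r)\to-\frac{r^2}{2\bar\sigma^2},\qquad\text{where }\ \bar\sigma^2=\max_{\mathcal S}V\ge L\,V(\alpha^1)\ge L\,V(\alpha^2).$$

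With $\gamma=1$, part (ii) contradicts Theorem 5.1 of [10]. The proof given there applies Hoeffding's inequality to the conditional variance as if the adapted weights were equal to their limits. Part (i) with $\gamma=2$ shows that a Gaussian moment restores the full range of scales.

### 5.3. The need for an envelope

Suppose that all kernels equal $\pi$. The weights are then constant, and the values $X_i=h(x_i)$ are iid with an arbitrary law of finite variance. Already in this case, no consistent estimator based on these data covers all $b=o(\sqrt n)$. The argument is Bahadur's change of measure [1]; compare [8].

**Proposition 5.4.** *Let $\hat\theta_n(X_1,\dots,X_n)$ be consistent for the mean under every law with finite variance. Let $P$ be such a law, with mean $\theta$ and with $\log P(X>u)=o(u)$ as $u\to\infty$. Then there is $b\to\infty$, $b=o(\sqrt n)$, such that $b^{-2}\log P(\sqrt n\,|\hat\theta_n-\theta|>rb)\to0$ for every $r>0$.*

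*Proof.* Let $P_u=(1-1/u)P+(1/u)P(\cdot\mid X>u)$. For large $u$ its mean exceeds $\theta+2/3$. By convexity,
$$\mathrm{KL}(P_u\|P)\le-u^{-1}\log P(X>u)\to0 .$$
The event $A_n=\{\hat\theta_n>\theta+1/2\}$ satisfies $P_u(A_n)\to1$, and the data processing inequality gives
$$-P_u(A_n)\log P(A_n)\le n\,\mathrm{KL}(P_u\|P)+\log2 .$$
Hence $\epsilon_n=-n^{-1}\log P(A_n)\to0$. Take $b^2=n\sqrt{\epsilon_n}+\sqrt n$. $\square$

## 6. AN EXAMPLE

We prove Theorem 5.3(ii). Let $\Omega=(0,\infty)\times\{-1,1\}$, with $\mu$ the product of Lebesgue measure and the uniform law on signs. Take $\tilde\pi(x,s)=\pi(x,s)=e^{-x}$ and $h(x,s)=s$. The kernels ignore their starting point:
$$g_0=q_1\propto e^{-x}(1+x)^{-1/\gamma},\qquad q_2=\begin{cases}\vartheta q_1&\text{on }x>1,\\ \vartheta'q_1&\text{on }x\le1.\end{cases}$$
Here $\vartheta<1$ is small and $\vartheta'>1$ normalizes $q_2$. Under any mixture, the weight lies between two fixed multiples of $(1+x)^{1/\gamma}$. So (A1) holds, and so does (A3) for every $d$.

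Index the mixtures by $a=\alpha_2\in[0,1]$. The variance $V(a)$ is continuous and convex. We have $V(1/2)\le2V(0)$, and $V(1)\to\infty$ as $\vartheta\to0$. Fix $\vartheta$ so that $\bar\sigma^2=V(1)\ge LV(1/2)$. The inequality $V(\alpha^2)\le V(\alpha^1)$ is [10, Prop. 3.1].

Given $\alpha_2^{2,N}=a$, the particles of time 2 are iid, and their weights have an exponential moment bounded uniformly in $a$. Apply the Gärtner–Ellis theorem to the numerator of $M^2$, along any convergent sequence of values of $a$, and Chernoff's bound to its denominator. By compactness,
$$b^{-2}\log\mathbb P(|M^2|>r\mid\alpha_2^{2,N}=a)\to-\frac{r^2}{2V(a)}\quad\text{uniformly in }a.\tag{5}$$

For $R>0$, let $E_R$ be the event that, at time 1, the first particle has label 2 and position in $[RN^{\gamma/2},RN^{\gamma/2}+1]$, while the others satisfy
$$\sum_{i\ge2}\omega_i\ge N/2,\qquad\Big|\sum_{i\ge2}\omega_is_i\Big|\le N/8,\qquad\sum_{i\ge2}\omega_i^2\le2NV(1/2).$$
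By independence and the law of large numbers, $\mathbb P(E_R)\ge\exp\{-(R+1)N^{\gamma/2}\}$ for large $N$. On $E_R$, the first weight is of order $R^{1/\gamma}\sqrt N$, so $|\hat h_1|\le1/2$ for large $N$. Then (1) gives
$$1-\alpha_2^{2,N}\le9\sum_{i\ge2}\omega_i^2\big/\omega_1^2\le CR^{-2/\gamma}.$$
Let $V_R=\min\{V(a):1-a\le CR^{-2/\gamma}\}$, which tends to $\bar\sigma^2$ as $R\to\infty$. By (5),
$$b^{-2}\log\mathbb P(|M^2|>r)\ge-(R+1)\frac{N^{\gamma/2}}{b^2}-\frac{r^2}{2V_R}+o(1).$$

Suppose that $N^{\gamma/2}/b^2$ is bounded along a subsequence. Choose $R$ with $V_R>V(\alpha^2)$, and then $r$ large. Along the subsequence, the right side stays above $-r^2/(2V(\alpha^2))$ by a positive amount, so the conclusion of (i) fails. If $N^{\gamma/2}/b^2\to0$, letting $R\to\infty$ gives the lower bound $-r^2/(2\bar\sigma^2)$, and (5) gives the matching upper bound. $\square$

## 7. PROOFS

### 7.1. Preliminaries

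We use two standard inequalities. If $\zeta_i$ are martingale differences with $|\zeta_i|\le m$, Freedman's inequality [12] implies
$$\mathbb P\Big(\big|\textstyle\sum\zeta_i\big|\ge a,\ \sum\mathbb E_{i-1}\zeta_i^2\le v\Big)\le2\Big(\dfrac{ev}{am}\Big)^{a/m}.\tag{6}$$
If $A_i$ are adapted events and $k>0$, the usual exponential supermartingale gives
$$\mathbb P\Big(\textstyle\sum\mathbb 1_{A_i}\ge k,\ \sum\mathbb P_{i-1}(A_i)\le p\Big)\le(ep/k)^k.\tag{7}$$
An MDP is unchanged by adding a negligible term [7, Th. 4.2.13].

**Lemma 7.1.** *Let $0\le\varphi_k\le1$ with $\varphi_k\to1$ $\nu_\psi$-a.e., and let $\beta_k\to\beta$ in $\mathcal S$. Then $\nu_\psi(\varphi_k/q_{\beta_k})\to\nu_\psi(1/q_\beta)$ in $[0,\infty]$. If this limit is finite, then also*
$$\nu_\psi(\varphi_k\beta_{k,d}\,q_d/q_{\beta_k}^2)\to\nu_\psi(\beta_dq_d/q_\beta^2).$$

*Proof.* If the limit is infinite, use Fatou's lemma. Otherwise note that $\beta_k\ge\beta/2$ eventually, so both integrands are dominated by $2/q_\beta$. $\square$

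The next lemma is classical (see [9]), and we include its short proof.

**Lemma 7.2.** *Let $\zeta_i$ be a finite array of martingale differences in $\mathbb R^k$, with $|\zeta_i|\le CK$, $b\to\infty$ and $Kb=o(\sqrt n)$. Suppose that $n^{-1}\sum\mathbb E_{i-1}\zeta_i\zeta_i^\top-\Sigma$ is negligible, with $\Sigma$ positive definite. Then $\sum\zeta_i/(b\sqrt n)$ satisfies the MDP with covariance $\Sigma$.*

*Proof.* Stop the martingale just before the trace of its predictable bracket exceeds $n(\mathrm{tr}\,\Sigma+1)$. This changes it only on a negligible event. For $\lambda\in\mathbb R^k$, put
$$a_i=b\langle\lambda,\zeta_i\rangle/\sqrt n,\qquad A=\sum a_i,\qquad \Lambda=\sum\log\mathbb E_{i-1}e^{a_i}.$$
The $a_i$ tend to zero uniformly. Hence $\Lambda/b^2$ is nonnegative, is bounded, and differs from $\langle\lambda,\Sigma\lambda\rangle/2$ by a negligible term.

We have $\mathbb Ee^{A-\Lambda}=1$, and the same identity for $2\lambda$ gives $\mathbb Ee^{2A}\le e^{Cb^2}$. By the Cauchy–Schwarz inequality, a negligible event therefore contributes $e^{-Rb^2}$ at most, for any fixed $R$ and eventually, to both $\mathbb Ee^A$ and $\mathbb Ee^{A-\Lambda}$. It follows that $b^{-2}\log\mathbb Ee^A\to\langle\lambda,\Sigma\lambda\rangle/2$, and the Gärtner–Ellis theorem [7, Th. 2.3.6] applies. $\square$

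Finally, if $\mathbb E_{i-1}Y_i=0$, the variables (4) satisfy
$$0\le\mathbb E_{i-1}Y_i^2-\mathbb E_{i-1}\xi_i^2\le2\,\mathbb E_{i-1}[Y_i^2\,\mathbb 1\{|Y_i|>K\}].\tag{8}$$

### 7.2. Proof of Proposition 3.2

*One step.* We can write
$$\beta^{j+1}=(1-\kappa\delta)F_\delta(\beta^j)+\kappa\delta u,\qquad u=\frac{\mathbf 1}{\kappa}+\frac{1-\kappa\delta}{\kappa\delta}\big(\hat F^j-F_\delta(\beta^j)\big).\tag{9}$$
Here $u\in\mathcal S$ and $u_d\ge1/(2\kappa)$, so $V_\delta(u)\le2\kappa V(\alpha^0)$. Also $\|\beta^{j+1}-F_\delta(\beta^j)\|_1\le2\kappa\delta$. Convexity of $V_\delta$ and Proposition 3.1 then give
$$V_\delta(\beta^{j+1})\le V_\delta(\beta^j)-c\,\|\beta^{j+1}-\beta^j\|_1^2+C\delta.\tag{10}$$

*A growing coordinate.* We claim that there is $\eta>0$ with the following property. If $\delta<\eta$, $\beta\in\mathcal S_\delta$ and $V_\delta(\beta)\ge\sigma_*^2+\epsilon/4$, then for some $d$,
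$$r_d(\beta')\ge1+\eta\quad\text{for all }\beta'\in\mathcal S_\delta\text{ with }\|\beta'-\beta\|_1\le\eta .$$

Otherwise, by compactness, there are $\delta_k\to0$ and a point $\beta$ such that each $d$ admits a sequence $\beta'_k\to\beta$ with $\limsup r_d(\beta'_k)\le1$. Moreover $V(\beta)\ge\sigma_*^2+\epsilon/4$, by Lemma 7.1.

If $V(\beta)=\infty$, the Cauchy–Schwarz inequality gives $r_0(\beta_k')\ge V_{\delta_k}(\beta_k')/V(\alpha^0)\to\infty$, a contradiction. If $V(\beta)<\infty$, Fatou's lemma and Lemma 7.1 give $\nu_h(q_d/q_\beta^2)\le V(\beta)$ for every $d$. For all $\alpha\in\mathcal S$ we then have
$$V(\beta)^2\le\nu_h(q_\alpha/q_\beta^2)\,V(\alpha)\le V(\beta)V(\alpha).$$
So $V(\beta)\le\sigma_*^2$, again a contradiction.

*Progress over a window.* Let $\tau$ be the least integer with $\delta(1+\eta/2)^\tau>1$, so that $\tau=O(\log(1/\delta))$. Suppose that $V_\delta(\beta^j)\ge\sigma_*^2+\epsilon/4$. While the sequence stays within $\eta$ of $\beta^j$, (9) shows that one fixed coordinate grows at each step by a factor of at least $(1-\kappa\delta)(1+\eta)\ge1+\eta/2$. That coordinate starts at $\delta$ or above, so the sequence leaves this ball within $\tau$ steps. The squared lengths of these $\tau$ steps therefore sum to at least $\eta^2/\tau$.

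Summing (10), and using $\delta\tau^2\to0$, we obtain, whatever the value of $V_\delta(\beta^j)$,
$$V_\delta(\beta^{j+\tau})\le\max\Big\{V_\delta(\beta^j)-\frac{c\eta^2}{2\tau},\ \ \sigma_*^2+\frac\epsilon4+C\delta\tau\Big\}.$$
Initially $V_\delta(\beta^0)\le C/\delta$, and $\delta^{-2}/\tau^2\gg1/\delta$. Iterate over $\lfloor s/\tau\rfloor$ windows and use (10) for the remaining steps. This gives $V_\delta(\beta^s)\le\sigma_*^2+\epsilon/2$ for small $\delta$. By Lemma 7.1 and compactness, for small $\delta$ every $\beta$ with $V_\delta(\beta)\le\sigma_*^2+\epsilon/2$ satisfies $V(\beta)\le\sigma_*^2+\epsilon$. $\square$

### 7.3. Proof of Proposition 4.1

Positive and negative parts can be treated separately, so let $y_i=Y_i^+$. Put $m=\sqrt n/b$, which eventually exceeds $K$. Fix $\epsilon>0$ and a small $\rho>0$. All the probability bounds below refer to intersections with the event
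$$\sum_i\mathbb E_{i-1}[y_i^2\,\mathbb 1\{y_i>K\}]\le\rho n,$$
whose complement is negligible. Let $R(u)=\#\{i:y_i>u\}$. On this event, the compensator of $R(u)$ is at most $\rho n/u^2$ for every $u\ge K$.

*The caps do not act below $m$.* For $u=2^lK\le m$ with $l\ge0$, inequality (7) bounds the probability of $R(u)\ge n/(4u^2)$ by $(4e\rho)^{n/(4u^2)}$. These exponents form a geometric sequence and are at least $b^2/4$. For small $\rho$, the bounds therefore sum to at most $2(4e\rho)^{b^2/4}$.

Outside these events, $R(u)<n/u^2$ for every $u\in[K,m]$. This forces $y_{(j)}\wedge m\le c_j$ for all $j$. Indeed, otherwise $c_j\in[K,m)$ and $R(c_j)\ge j\ge n/c_j^2$. Consequently
$$0\le\sum_j(y_{(j)}\wedge c_j)-\sum_i(y_i\wedge m)\le\sum_{j\le R(m)}\sqrt{n/j}\le2\sqrt{nR(m)}.$$

*Few entries exceed $m$.* By (7), $R(m)<\epsilon^2b^2$ except with probability at most $(e\rho/\epsilon^2)^{\epsilon^2b^2}$. The last display is then at most $2\epsilon b\sqrt n$.

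*The range from $K$ to $m$.* The variables $z_i=y_i\wedge m-y_i\wedge K$ lie in $[0,m]$, and their conditional variances sum to at most $\rho n$. By (6),
$$\Big|\sum_i(z_i-\mathbb E_{i-1}z_i)\Big|<\epsilon b\sqrt n$$
except with probability at most $2(e\rho/\epsilon)^{\epsilon b^2}$.

*The bias.* We have $0\le\sum_i\mathbb E_{i-1}(y_i-y_i\wedge m)\le\rho n/m=\rho b\sqrt n$.

Adding these estimates gives
$$\Big|\sum_j(y_{(j)}\wedge c_j)-\sum_i\big(y_i\wedge K-\mathbb E_{i-1}(y_i\wedge K)\big)-\sum_i\mathbb E_{i-1}y_i\Big|\le(3\epsilon+\rho)\,b\sqrt n$$
outside the listed events. Since $\rho$ is arbitrary for each $\epsilon$, the result follows. $\square$

### 7.4. One iteration of the safeguarded algorithm

Fix finitely many admissible functions $\psi$, including $h$. For each of them let
$$A_\psi=\{x':\tilde\pi(x')\,|\psi(x')-\pi(\psi)|>\delta Kg_0(x')/2\}.$$
Since $\delta K\to\infty$, we have $\mathbb 1_{A_\psi}\to0$ $\pi$-a.e. Let $\mathcal H$ be the class of the following functions of $x$, for $\alpha\in\mathcal S_\delta$ and $0\le d\le D$:
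$$v_{\alpha,\psi}(x)=\int\frac{\pi^2(\psi-\pi(\psi))^2}{q_\alpha(x,\cdot)}\,d\mu,\qquad w_{\alpha,\psi}(x)=\int_{A_\psi}\frac{\pi^2(\psi-\pi(\psi))^2}{q_\alpha(x,\cdot)}\,d\mu,$$
$$u_{\alpha,d}(x)=\int\frac{\chi^2\pi^2(h-\pi(h))^2\,\alpha_dq_d(x,\cdot)}{q_\alpha(x,\cdot)^2}\,d\mu .$$
All are bounded by $C/\delta$, because $q_\alpha\ge\delta g_0$. Call time $t$ *good* if both of the following hold.

- **(G1)** $\sup_{f\in\mathcal H}\big|N^{-1}\sum_if(\tilde x_{i,t})-\pi(f)\big|\le C_0\delta^2$.
- **(G2)** If $t\ge1$ and (G1) holds at time $t-1$, then $\|\hat F_t-F_\delta(\alpha^{t,N})\|_\infty\le\delta/2$.

**Lemma 7.3.** *Let $\delta\to0$ and $N\delta^{21}\to\infty$. For a suitable constant $C_0$, eventually, every time $t$ is good with conditional probability at least $1-e^{-cN\delta^{20}}$, whatever happened before time $t$.*

*Proof.* Condition on the past and drop the index $t$. The particles are independent, and $\omega_i^\circ(1+|h(x_i)|)\le K/\delta=\delta^{-4}$. If $|f|\le1+|h|$, then $\omega_i^\circ f(x_i)$ has mean $Z\pi(\chi f)$, whatever its ancestor. Since $1-\chi\le U/K$, condition (A2) gives $|\pi(\chi f)-\pi(f)|\le C\delta^3$. By Hoeffding's inequality,
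$$\Big|N^{-1}\sum_i\omega_i^\circ f(x_i)-Z\pi(f)\Big|\le C\delta^3\tag{11}$$
except with probability $2e^{-cN\delta^{14}}$.

Choose a $\delta^4$-net of $\mathcal S_\delta$ with at most $C\delta^{-4\kappa}$ points. Replacing $\alpha$ by a nearest point of the net multiplies each function of $\mathcal H$ by $1+O(\delta^3)$, and so changes it by $O(\delta^2)$. Apply (11) to $1$, to $h$, and to $\delta f/C$ for the functions $f\in\mathcal H$ indexed by the net. The self-normalized damped averages of these $f$ are then within $C\delta^2$ of $\pi(f)$, and $|\hat h_t-\pi(h)|\le C\delta^3$. Resampling adds an error of at most $\delta^2$, except with probability $2e^{-cN\delta^6}$ for each function. A union bound gives (G1).

For (G2), put $\alpha=\alpha^{t,N}$. The average
$$a_d=N^{-1}\sum_i(\omega_i^\circ)^2(h(x_i)-\pi(h))^2\,\mathbb 1\{d_i=d\}$$
has terms bounded by $C\delta^{-8}$ and mean $Z^2N^{-1}\sum_iu_{\alpha,d}(\tilde x_{i,t-1})$. Hoeffding's inequality and (G1) at time $t-1$ give
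$$a_d=Z^2\nu^\delta(\alpha_dq_d/q_\alpha^2)+O(\delta^2)$$
except with probability $2e^{-cN\delta^{20}}$. With an exceptional probability of the same order,
$$N^{-1}\sum_i(\omega_i^\circ)^2(1+|h(x_i)|)^2\le C/\delta .$$
Replacing $\pi(h)$ by $\hat h_t$ thus changes $a_d$ by $O(\delta^2)$. The main terms sum to $Z^2V_\delta(\alpha)\ge c$, so $\|\hat F_t-F_\delta(\alpha)\|_\infty\le C\delta^2\le\delta/2$. $\square$

### 7.5. Proofs of Theorems 5.1 and 5.2

Reveal the particles one at a time, including each resampling and update in the past of the next population. Put $Y_i=\omega_i(\psi(x_i)-\pi(\psi))$. For every particle,
$$\mathbb E_{i-1}Y_i=0,\qquad\mathbb E_{i-1}\omega_i=Z,\qquad\mathbb E_{i-1}\omega_i^2\le C/\delta .$$
For a particle drawn from the ancestor $x$ with mixture weights $\alpha\in\mathcal S_\delta$,
$$\mathbb E_{i-1}Y_i^2=Z^2v_{\alpha,\psi}(x),\qquad\mathbb E_{i-1}[Y_i^2\,\mathbb 1\{|Y_i|>K/2\}]\le Z^2w_{\alpha,\psi}(x).\tag{12}$$

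**Lemma 7.4.** *Consider $n$ consecutive particles, with capped estimator $\hat\theta$ of $\pi(\psi)$. Let $b=1$ or $b\to\infty$, with $Kb=o(\sqrt n)$, and let $\sigma>0$. Suppose that*
$$n^{-1}\sum_i\mathbb E_{i-1}Y_i^2-Z^2\sigma^2\quad\text{and}\quad n^{-1}\sum_i\mathbb E_{i-1}[Y_i^2\,\mathbb 1\{|Y_i|>K/2\}]\quad\text{are negligible.}\tag{13}$$
*Put $W=\sum_i\xi_i/(Zb\sqrt n)$. Then $\sqrt n(\hat\theta-\pi(\psi))/b-W$ is negligible. Moreover $W$ satisfies the MDP with variance $\sigma^2$ if $b\to\infty$, and converges in law to $\mathcal N(0,\sigma^2)$ if $b=1$.*

*Proof.* The assertions on $W$ follow from (8), together with Lemma 7.2 or the martingale central limit theorem [13, Cor. 3.1].

Fix $r\in\mathbb R$ and put $Y_i^r=Y_i-rb\,\omega_i/\sqrt n$. These are the arguments of (3) at $\theta=\pi(\psi)+rb/\sqrt n$. We have
$$(Y_i^r)^2\,\mathbb 1\{|Y_i^r|>K\}\le4Y_i^2\,\mathbb 1\{|Y_i|>K/2\}+4r^2b^2\omega_i^2/n ,$$
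and $b^2/(n\delta)\to0$. So Proposition 4.1 applies to $Y^r$.

Let $\xi_i^r$ be defined from $Y_i^r$ by (4). The differences $\xi_i^r-\xi_i$ are bounded by $4K$, and their conditional variances sum to at most $Cr^2b^2/\delta=o(n)$. By (6) with $m=\sqrt n/b$, their sum divided by $b\sqrt n$ is negligible. Since $\sum_i\mathbb E_{i-1}Y_i^r=-Zrb\sqrt n$, we conclude that
$$\frac{S_n(Y^r)}{Zb\sqrt n}-(W-r)\quad\text{is negligible.}$$

Fix $R,\epsilon>0$. Outside a negligible event, this difference is less than $\epsilon$ in absolute value at all the finitely many points $r\in\epsilon\mathbb Z$ with $|r|\le R+2\epsilon$. At these points, $S_n(Y^r)>0$ if $r\le W-\epsilon$, and $S_n(Y^r)<0$ if $r\ge W+\epsilon$. If also $|W|\le R$, monotonicity in $r$ places $\sqrt n(\hat\theta-\pi(\psi))/b$ within $2\epsilon$ of $W$. Finally let $R\to\infty$, using the MDP for $W$, or its tightness when $b=1$. $\square$

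*Proof of Theorem 5.1.* The hypotheses give $n\delta^{24}\to\infty$. We can thus treat the central limit theorem at the same time, by allowing $b=1$. It suffices to verify (13) for $\psi=h$ and $\sigma=\sigma_*$.

By Lemma 7.3 and (7), the probability that at least $\delta^4T$ of the times $0,\dots,T$ are not good is at most
$$\big(2e\,\delta^{-4}e^{-cN\delta^{20}}\big)^{\delta^4T}\le e^{-cn\delta^{24}/2}.$$
This event is negligible, and we work on its complement.

Let $s=\lceil\delta^{-2}\rceil$. Call a time $t\ge s+1$ *clean* if the times $t-s-1,\dots,t-1$ are all good. At most $(s+1)(1+\delta^4T)$ times in $\{1,\dots,T\}$ are not clean. Their contribution to either average in (13) is at most
$$\frac C\delta\cdot\frac{(s+1)(1+\delta^4T)}{T}=O\Big(\frac1{T\delta^3}+\delta\Big)\to0 .$$
In particular, the proportion of clean times tends to one.

Fix $\epsilon>0$, let $t$ be clean, and put $\alpha=\alpha^{t,N}$. By (G2) and Proposition 3.2, $\sigma_*^2\le V(\alpha)\le\sigma_*^2+\epsilon$. By (G1),
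$$N^{-1}\sum_iv_{\alpha,h}(\tilde x_{i,t-1})=V(\alpha)+O(\delta^2),$$
$$N^{-1}\sum_iw_{\alpha,h}(\tilde x_{i,t-1})\le V(\alpha)-\inf_{\beta\in\mathcal S}\nu_h\big(\mathbb 1_{A_h^c}(x')/q_\beta\big)+O(\delta^2).$$
By Lemma 7.1 and compactness, the infimum tends to $\sigma_*^2$. The last average is therefore at most $\epsilon+o(1)$, uniformly over clean times. Since $\epsilon$ is arbitrary, (12) yields (13), and Lemma 7.4 completes the proof. $\square$

*Proof of Theorem 5.2.* Here $N\delta^{24}\to\infty$. By Lemma 7.3, the times $0,\dots,T$ are all good outside a negligible event. On the good event, (G2), Lemma 7.1 and induction on $t$ show that $\alpha^{t,N}\to\alpha^t$ uniformly, for $1\le t\le T$. Lemma 7.1 then gives
$$\pi(v_{\alpha^{t,N},\psi_t})\to\sigma^2(\alpha^t,\psi_t),\qquad\pi(w_{\alpha^{t,N},\psi_t})\to0 .$$
With (G1) and (12), this proves (13) for each population $t\ge1$, with $n=N$. At time 0 the particles are iid, and (13) follows from the admissibility of $\psi_0$.

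By Lemma 7.4, the vector in the theorem differs by a negligible term from $(\sum_i\xi_{i,t}/(Zb\sqrt N))_{0\le t\le T}$. This is a normalized martingale whose increments each affect one coordinate, so its bracket is diagonal. By (8), Lemma 7.2 applies with covariance $\Sigma_T$. $\square$

### 7.6. Proof of Theorem 5.3(i)

The original algorithm does not depend on $Z$, so take $Z=1$. We show by induction on $t\ge1$ that
$$\alpha^{t,N}-\alpha^t\quad\text{and}\quad N^{-1}\sum_if(\tilde x_{i,t-1})-\pi(f)\quad\text{are negligible, for every bounded }f.\tag{14}$$
The argument below, applied at time 0 with $g_0$ and without an update, gives the case $t=1$.

Assume (14). Condition on the past, and discard the negligible event $\alpha_{\bar d}^{t,N}<\alpha^t_{\bar d}/2$. By (A3), there is $\lambda'>0$ such that $\mathbb E[\omega_ie^{2\lambda'\omega_i^\gamma}]\le C$, uniformly in the past. Hence
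$$\mathbb E\big[\omega_i^2e^{\lambda'\omega_i^\gamma}\,\mathbb 1\{\omega_i>R\}\big]\le\varrho(R),\qquad\text{where }\varrho(R)\to0\text{ as }R\to\infty.\tag{15}$$
Put $a=\lambda'N^{\gamma/2-1}$. When $\omega_i\le\sqrt N$ we have $a\omega_i^2\le\lambda'\omega_i^\gamma$. Using $e^z\le1+ze^z$,
$$\mathbb E\exp\big(a\omega_i^2\,\mathbb 1\{R<\omega_i\le\sqrt N\}\big)\le1+a\varrho(R).$$
Markov's inequality, with a union bound for the weights above $\sqrt N$, gives
$$\mathbb P\Big(N^{-1}\sum_i\omega_i^2\,\mathbb 1\{\omega_i>R\}>\epsilon\Big)\le CNe^{-2\lambda'N^{\gamma/2}}+e^{-\lambda'N^{\gamma/2}(\epsilon-\varrho(R))}.\tag{16}$$
Since $b^2=o(N^{\gamma/2})$, this event is negligible as soon as $\varrho(R)<\epsilon$. Hoeffding's inequality handles the weights below $R$. So, for $k\in\{1,2\}$ and bounded $f\ge0$, the average $N^{-1}\sum_i\omega_i^kf(x_i,d_i)$ differs from its conditional mean by a negligible term.

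For $k=1$ and $f=f(x)$, that mean is $\pi(f)$. Thus $\hat h_t-\pi(h)$ is negligible, and Hoeffding's inequality for the resampling gives the second part of (14) at time $t+1$.

For $k=2$, the mean is an average over the ancestors of a bounded function. Replacing $\alpha^{t,N}$ by $\alpha^t$ multiplies this function by $1+O(\|\alpha^{t,N}-\alpha^t\|_1)$, because $\alpha^t_d>0$ for $d\ge1$. By (14), the numerators in (1), divided by $N$, therefore differ from $\nu_h(\alpha_d^tq_d/q_{\alpha^t}^2)$ by negligible terms. This completes the induction.

For $Y_{i,t}=\omega_{i,t}(\psi_t(x_{i,t})-\pi(\psi_t))$, the same argument shows that
$$N^{-1}\sum_i\mathbb E_{i-1}Y_{i,t}^2-\sigma^2(\alpha^t,\psi_t)$$
is negligible. Outside the discarded event, the $Y_{i,t}$ are conditionally centered.

Now take any $K\to\infty$ with $Kb=o(\sqrt N)$. By (15), the hypothesis of Proposition 4.1 holds. By (16) and (2), $S_N(Y_{\cdot,t})=\sum_iY_{i,t}$ outside a negligible event. Proposition 4.1, (8) and Lemma 7.2 thus give the MDP with covariance $\Sigma_T$ for $(\sum_iY_{i,t}/(b\sqrt N))_{0\le t\le T}$. To obtain $M^t$, divide coordinate $t$ by $N^{-1}\sum_i\omega_{i,t}$. This factor differs from 1 by a negligible term, so by exponential tightness the division does not affect the MDP. $\square$
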